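\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\signum}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Unconditional zonoids are $\psi_2$-bodies]{Unconditional zonoids are $\psi_2$-bodies and every zonoid is close to a $\psi_2$-body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that all linear functionals on an unconditional zonoid are subgaussian with an absolute constant. The same holds for every zonoid invariant under a finite reflection group with no non-zero fixed vector. Along orthogonal directions of reflection symmetry of a zonoid, we also prove negative correlation for the mixed moments of any degree $d$, up to a factor $14^d$. Some factor is needed, since the square negative correlation property fails for an isotropic zonotope in $\R^6$. With no symmetry assumption, we show that for every zonoid $Z$ there is a convex body between $(1-\eps)Z$ and $Z$ which is $\psi_2$ with constant $150\,\eps^{-3/2}$. Whether every zonoid is itself $\psi_2$ with an absolute constant is left open.
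\end{abstract}

\maketitle

\section{Introduction and notation}

Let $X$ be uniformly distributed on an origin-symmetric convex body $K\subseteq\R^n$. We are concerned with two ways of comparing $X$ with a Gaussian vector. The first is the square negative correlation property (SNCP) in an orthonormal basis $\{\eta_i\}_{i=1}^n$, which asks that
$$
\E\langle X,\eta_i\rangle^2\langle X,\eta_j\rangle^2\leq\E\langle X,\eta_i\rangle^2\,\E\langle X,\eta_j\rangle^2,\qquad i\neq j.
$$
The second involves all the moments. Writing $\|\xi\|_q=(\E|\xi|^q)^{1/q}$, we call $K$ a \textit{$\psi_2$-body with constant $b$} if
$$
\|\langle X,u\rangle\|_q\leq b\sqrt q\,\|\langle X,u\rangle\|_2\qquad\textrm{for all }u\in\R^n\textrm{ and }q\geq2.
$$

The SNCP in the canonical basis is due to Anttila, Ball and Perissinaki \cite{ABP} for the $\ell_p^n$ balls $B_p^n$, and to Wojtaszczyk \cite{W} for generalized Orlicz balls. Alonso-Guti\'errez and Bastero \cite{ABa} obtained it in \textit{every} orthonormal basis for the hyperplane projections of the cube. Alonso-Guti\'errez and Bernu\'es \cite{AB} did the same for $B_p^n$, $p\geq2$, and showed that this stronger property fails for $p<2$ and large $n$. The same threshold appears for the second property: by \cite{BGMN}, the $\psi_2$ constant of $B_p^n$ stays bounded as $n\to\infty$ exactly when $p\geq 2$.

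For $n\geq 3$, the range $p\geq2$ is also the one in which $B_p^n$ is a \textit{zonoid}, that is, a limit of Minkowski sums of segments. Projections of cubes are zonoids as well. This suggests asking how much of the above is a consequence of being a zonoid, since the known proofs rely on explicit descriptions of the bodies involved.

The SNCP was studied because it implies the variance conjecture, which is now a theorem for all convex bodies \cite{KL}, \cite{Le}. Gaussian bounds for the higher moments, in contrast, fail for general convex bodies, and the available results concern \textit{some} directions. Paouris \cite{P} proved that every zonoid has a direction which is subgaussian with an absolute constant. Letwin and Mikulincer \cite{LM} recently found $9n/10$ orthonormal such directions in any centered convex body. An isotropic body which is unconditional (symmetric with respect to the coordinate hyperplanes) has a full orthonormal basis of them, see \cite{GPT} and \cite{BN}. The example of $B_1^n$ shows that unconditionality alone cannot give \textit{every} direction.

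\bigskip

Section 3 deals with zonoids that have reflection symmetries. Our main result is the following.

\begin{thm}\label{thm:Moments}
Let $X$ be uniformly distributed on a zonoid $Z\subseteq\R^n$, and let $\eta_1,\dots,\eta_m$ be orthonormal vectors such that $Z$ is symmetric with respect to each hyperplane $\eta_i^\perp$. Write $X_i=\langle X,\eta_i\rangle$. For all positive integers $k_1,\dots,k_m$, with sum $d$,
\begin{equation}\label{eq:Negative}
\E\prod_{i=1}^m|X_i|^{k_i}\leq 14^d\prod_{i=1}^m\E|X_i|^{k_i}
\end{equation}
and
\begin{equation}\label{eq:Gaussian}
\E\prod_{i=1}^m|X_i|^{k_i}\leq 14^d\prod_{i=1}^m\left(\sqrt{k_i}\ \E|X_i|\right)^{k_i}.
\end{equation}
\end{thm}

For generalized Orlicz balls, \eqref{eq:Negative} holds with $1$ in place of $14$, by the negative association theorem of Pilipczuk and Wojtaszczyk \cite{PW}. For unconditional convex bodies, the estimates of Bobkov and Nazarov \cite{BN} give \eqref{eq:Gaussian} with $Ck_i$ in place of $\sqrt{k_i}$. Neither inequality holds for all unconditional convex bodies, whatever absolute constant replaces $14$ (see the end of Section 3). From \eqref{eq:Gaussian} we will deduce

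\begin{cor}\label{cor:Psi2}
Let $Z\subseteq\R^n$ be a zonoid with non-empty interior.
\begin{itemize}
\item If $Z$ is unconditional, then it is a $\psi_2$-body with constant $24$.
\item If $Z$ is invariant under a finite reflection group with no non-zero fixed vector, then it is a $\psi_2$-body with constant $34$.
\end{itemize}
\end{cor}

The first case covers the dual ball of every finite-dimensional subspace of $L_1$ with a $1$-unconditional basis. The second covers the regular permutohedra. It also covers the projections of $B_p^n$ onto $(1,\dots,1)^\perp$ considered in \cite{AB}, for $2\leq p\leq\infty$ and with a constant independent of $p$ and $n$. The recent preprint \cite{O} proves that a centered log-concave measure whose linear functionals are subgaussian with parameter $a$ satisfies the logarithmic Sobolev inequality with constant $Ca^2$. Combined with it, Corollary \ref{cor:Psi2} gives a dimension-free logarithmic Sobolev inequality on all these zonoids in isotropic position. Our proofs do not depend on \cite{O}.

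The exact SNCP does not extend to zonoids. Starting from Skorupinski's counterexample to the log-submodularity of volume \cite{S}, we give in Proposition \ref{prop:Counterexample} an isotropic zonotope for which \eqref{eq:Negative}, with $k_1=k_2=2$, is false if $14$ is replaced by $1$.

The proof of Theorem \ref{thm:Moments} compares each mixed moment with the volume of a zonoid in $\R^{n+d}$ that projects onto $Z$. That volume is then bounded by an inequality for zonoids which is dual to the local Loomis--Whitney inequality of \cite{BGL} and \cite{ABBC}. The tools we need are collected in Section 2.

In Section 4 we drop the symmetry assumption and allow instead a small perturbation of the body, as Klartag \cite{K} did for the slicing problem. By a different method, we prove

\begin{thm}\label{thm:Isomorphic}
Let $Z\subseteq\R^n$ be a zonoid with non-empty interior and let $0<\eps<1$. There exists an origin-symmetric convex body $K$ with
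$$
(1-\eps)Z\subseteq K\subseteq Z
$$
which is a $\psi_2$-body with constant $150\,\eps^{-3/2}$.
\end{thm}

We do not claim that $K$ is a zonoid. No statement of this kind holds for general convex bodies. Indeed, the outer volume ratio of a $\psi_2$-body is bounded in terms of its constant (see \cite{Bo} and \cite[Chapter 3]{BGVV}), while that of $B_1^n$ is of order $\sqrt n$. We have not been able to decide whether one can always take $K=Z$ with an absolute constant.

Throughout the paper, zonoids are centered at the origin, and a body is called isotropic if its covariance matrix is a multiple of the identity. We write $|\cdot|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto $E$, $h_K$ for the support function of $K$, and $\Vol$ for the Lebesgue measure in the ambient subspace. We set $\kappa_l=\Vol(B_2^l)$ and $\kappa_0=1$. The letter $g$ denotes a standard Gaussian variable and $\epsilon$ a symmetric random sign.

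\section{Preliminary results}

Every integrable random vector $V$ in $\R^n$ defines a zonoid $Z(V)$ by
$$
h_{Z(V)}(a)=\E|\langle a,V\rangle|,\qquad a\in\R^n,
$$
and every zonoid arises in this way. For a linear map $T$ we have $TZ(V)=Z(TV)$. If $V^1,\dots,V^n$ are independent copies of $V$, then (see \cite{V})
\begin{equation}\label{eq:Vitale}
\Vol(Z(V))=\frac{2^n}{n!}\,\E|\det(V^1,\dots,V^n)|.
\end{equation}
In particular, if $T$ is an $n\times N$ matrix, the volume of the \textit{zonotope} $T[-\frac12,\frac12]^N$ is the sum of the absolute values of the $n\times n$ minors of $T$.

We will use twice the following classical moment comparison, see \cite[Section 2.2]{BGVV}.

\begin{lemma}\label{lem:Berwald}
Let $f\colon[0,\infty)\to[0,1]$ be log-concave and integrable, with $f(0)=1$, and let $r_p=\left(p\int_0^\infty t^{p-1}f(t)\,dt\right)^{1/p}$. Then $r_p$ is non-decreasing and $r_p/\Gamma(p+1)^{1/p}$ is non-increasing in $p>0$.
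\end{lemma}

The next lemma is a local Loomis--Whitney inequality of the type proved in \cite{BGL} and \cite{ABBC}. We include the usual argument in order to have the constant in the form we need.

\begin{lemma}\label{lem:LocalLW}
Let $\R^N=H_0\oplus H_1\oplus\dots\oplus H_r$ be an orthogonal decomposition into non-zero subspaces and let $d=\dim H_0^\perp$. For every convex body $K\subseteq\R^N$,
$$
\Vol(P_{H_0}K)\Vol(K)^{r-1}\leq e^d\prod_{j=1}^r\Vol(P_{H_j^\perp}K).
$$
\end{lemma}

\begin{proof}
We may assume $r\geq2$. Let $y$ be uniformly distributed on $P_{H_0}K$, let $K_y=(K-y)\cap H_0^\perp$ and let $w(y)=\Vol(K_y)^{1/d}$. By the Brunn--Minkowski inequality $w$ is concave, and so $t\mapsto\Pro(w\geq t)$ is log-concave. With $p=d(r-1)/r$, Lemma \ref{lem:Berwald} gives
$$
(\E w^p)^r\geq\frac{\Gamma(p+1)^r}{d!^{\,r-1}}(\E w^d)^{r-1}=\frac{\Gamma(p+1)^r}{d!^{\,r-1}}\left(\frac{\Vol(K)}{\Vol(P_{H_0}K)}\right)^{r-1}.
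$$
The uniform cover inequality \cite{BT}, applied in $H_0^\perp$, states that $\Vol(K_y)^{r-1}\leq\prod_{j}\Vol(P_{H_j^\perp}K_y)$. By H\"older's inequality and Fubini's theorem,
$$
(\E w^p)^r\leq\prod_{j=1}^r\E\Vol(P_{H_j^\perp}K_y)=\prod_{j=1}^r\frac{\Vol(P_{H_j^\perp}K)}{\Vol(P_{H_0}K)}.
$$
This proves the inequality with the constant $d!^{\,r-1}/\Gamma(p+1)^r$. Since $(\log\Gamma)'(t)\leq\log t$, we have $d!/\Gamma(p+1)\leq(d+1)^{d/r}$. Hence that constant is at most $(d+1)^d/d!=\prod_{j=1}^d(1+\frac1j)^j\leq e^d$.
\end{proof}

Finally, we pass from log-concave functions to convex bodies through Ball's construction \cite{Ba}, as in \cite{K}.

\begin{lemma}\label{lem:BallBody}
Let $Z\subseteq\R^n$ be an origin-symmetric convex body and $a>0$. Let $f$ be an even log-concave function which vanishes outside $Z$, with $f(0)=1$ and $f\geq e^{-an}$ on $Z$, and let $Y$ have density proportional to $f$. There is an origin-symmetric convex body $K$ with $e^{-a}Z\subseteq K\subseteq Z$ such that, for $X$ uniformly distributed on $K$, $u\in\R^n$ and $q\geq2$,
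$$
\|\langle X,u\rangle\|_q\leq\|\langle Y,u\rangle\|_q\qquad\textrm{and}\qquad\|\langle X,u\rangle\|_2\geq e^{-1}\|\langle Y,u\rangle\|_2.
$$
\end{lemma}

\begin{proof}
For $\theta\in S^{n-1}$ let $r_p(\theta)$ be as in Lemma \ref{lem:Berwald} for the function $t\mapsto f(t\theta)$. By \cite{Ba}, $r_{n+2}$ is the radial function of an origin-symmetric convex body $K$. The bounds on $f$ give the two inclusions. In polar coordinates, for $q\geq0$,
\begin{align*}
\int_K|\langle x,u\rangle|^q\,dx&=\frac1{n+q}\int_{S^{n-1}}|\langle\theta,u\rangle|^q\,r_{n+2}(\theta)^{n+q}\,d\theta,\\
\int_{\R^n}|\langle x,u\rangle|^qf(x)\,dx&=\frac1{n+q}\int_{S^{n-1}}|\langle\theta,u\rangle|^q\,r_{n+q}(\theta)^{n+q}\,d\theta.
\end{align*}
By Lemma \ref{lem:Berwald} the first quantity is at most the second one for $q\geq2$, with equality for $q=2$. For $q=0$ the same lemma gives
$$
1\leq\frac{\Vol(K)}{\int f}\leq\frac{(n+2)!^{\frac n{n+2}}}{n!}=\frac{(n+1)(n+2)}{(n+2)!^{\frac2{n+2}}}\leq e^2,
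$$
and both estimates follow.
\end{proof}

\section{Zonoids with reflection symmetries}

This section contains the proof of Theorem \ref{thm:Moments}. It rests on the following dual form of Lemma \ref{lem:LocalLW}.

\begin{proposition}\label{prop:DualLW}
Let $\R^D=E_0\oplus E_1\oplus\dots\oplus E_r$ be an orthogonal decomposition into non-zero subspaces and let $d=\dim E_0^\perp$. For every zonoid $Z\subseteq\R^D$,
$$
\Vol(Z)\Vol(P_{E_0}Z)^{r-1}\leq e^d\prod_{j=1}^r\Vol(P_{E_0\oplus E_j}Z).
$$
\end{proposition}

\begin{proof}
By approximation we may assume that $Z=TQ$, where $Q=[-\frac12,\frac12]^N$, $N>D$ and $T$ is a $D\times N$ matrix of rank $D$. We may also assume that $E_j=\R^{\sigma_j}$ for a partition $\sigma_0,\dots,\sigma_r$ of $\{1,\dots,D\}$. Add $N-D$ rows to $T$ to obtain a square matrix $U$ with $\det U=1$, and let $U^*$ be the transpose of $U^{-1}$.

For $\sigma\subseteq\{1,\dots,N\}$, write $P_\sigma$ for the projection onto $\R^\sigma$. Jacobi's identity for complementary minors gives $|\det U_{\sigma,J}|=|\det U^*_{\sigma^c,J^c}|$ for every set $J$ of columns with the same cardinality as $\sigma$. Summing over $J$,
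$$
\Vol(P_\sigma UQ)=\Vol(P_{\sigma^c}U^*Q).
$$
This is a form of McMullen's duality for projections of the cube \cite{M}. Consider the convex body $K=P_{\sigma_0^c}U^*Q$ in $\R^{\sigma_0^c}$, and the subspaces $H_0=\R^{\{D+1,\dots,N\}}$ and $H_j=\R^{\sigma_j}$, $1\leq j\leq r$. Then
\begin{gather*}
\Vol(K)=\Vol(P_{E_0}Z),\qquad\Vol(P_{H_0}K)=\Vol(Z),\\
\Vol(P_{H_j^\perp}K)=\Vol(P_{E_0\oplus E_j}Z),
\end{gather*}
and Lemma \ref{lem:LocalLW} gives the result.
\end{proof}

The proposition is false for general convex bodies. For $\{(x,z)\in\R^n\times\R^d:|x|+\|z\|_\infty\leq1\}$, with $E_0=\R^n$ and $E_1,\dots,E_d$ the remaining coordinate axes, the constant needed tends to $d!$ as $n\to\infty$. The gain from $d!$ to $e^d$ is the source of the Gaussian estimates.

Now let $Z$ be as in Theorem \ref{thm:Moments}. We may assume that $\eta_i=e_i$ and, taking the product with a segment if necessary, that $n\geq2$. Since $h_Z$ is even in each of the first $m$ variables, we can write $Z=Z(V)$ with
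$$
V=(\epsilon_1R_1,\dots,\epsilon_mR_m,V_{m+1},\dots,V_n),
$$
where the signs $\epsilon_i$ are independent of each other and of $(R_1,\dots,R_m,V_{m+1},\dots,V_n)$. Given non-negative integers $k=(k_1,\dots,k_m)$ with sum $d$, take standard Gaussian vectors $G_i$ in $\R^{k_i}$, independent of each other and of all the previous variables, and define
$$
Z^k=Z(V,R_1G_1,\dots,R_mG_m)\subseteq\R^n\times\R^{k_1}\times\dots\times\R^{k_m}.
$$
Thus $Z^0=Z$. If we project $Z^k$ by keeping the first $n$ coordinates and any $l_i$ of the coordinates of each $\R^{k_i}$, we obtain a copy of $Z^{(l_1,\dots,l_m)}$. The next three lemmas compare the volumes of these zonoids with the moments of $X$.

\begin{lemma}\label{lem:Lower}
For every $k$ as above,
$$
\frac{\Vol(Z^k)}{\Vol(Z)}\geq\left(\frac2\pi\right)^{d/2}\ \prod_{i=1}^m\kappa_{k_i}\ \E\prod_{i=1}^m|X_i|^{k_i}.
$$
\end{lemma}

\begin{proof}
Fix $a\in\R^n$ and $b_i\in\R^{k_i}$. The variables $\xi_i=a_i\epsilon_i+\langle b_i,G_i\rangle$ are independent and symmetric, and
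$$
r_i:=\E|\xi_i|\geq\max\left\{|a_i|,\sqrt{2/\pi}\,|b_i|\right\}.
$$
Write each $\xi_i$ as a random sign times an independent modulus, and apply Jensen's inequality to the moduli. This gives
$$
h_{Z^k}(a,b)=\E\Big|\sum_{i\leq m}R_i\xi_i+\sum_{i>m}a_iV_i\Big|\geq h_Z(r_1,\dots,r_m,a_{m+1},\dots,a_n).
$$
For $x\in\R^n$ and $z_i\in\R^{k_i}$ put $t_i=|x_i|+\sqrt{\pi/2}\,|z_i|$. Then $a_ix_i+\langle b_i,z_i\rangle\leq r_it_i$, and therefore
$$
Z^k\supseteq\{(x,z):(t_1,\dots,t_m,x_{m+1},\dots,x_n)\in Z\}.
$$
The image of the Lebesgue measure of $\R\times\R^{k_i}$ under $(x_i,z_i)\mapsto t_i$ has density $2(2/\pi)^{k_i/2}\kappa_{k_i}t^{k_i}$ on $(0,\infty)$. By the symmetries of $Z$, the last set has volume $(2/\pi)^{d/2}\prod_i\kappa_{k_i}\int_Z\prod_i|x_i|^{k_i}dx$.
\end{proof}

This argument cannot be reversed, because Gaussian variables are unbounded. For the upper bound we compare integrals instead of sets. Let $(V',R)$ be an integrable random vector in $\R^{n'}\times\R$ and let $Z'=Z(V')$. If $\xi$ is a symmetric square-integrable variable independent of $(V',R)$, the zonoid $Z(V',R\xi)$ projects onto $Z'$ and is symmetric in the last coordinate. Hence
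$$
Z(V',R\xi)=\{(y,s):y\in Z',\ |s|\leq\rho_\xi(y)\}
$$
for a bounded function $\rho_\xi$, which depends on $\xi$ only through its law. If $\Xi$ is a symmetric square-integrable vector independent of $(V',R)$, the map $(y,z)\mapsto(y,\langle b,z\rangle)$ sends $Z(V',R\Xi)$ onto $Z(V',R\langle b,\Xi\rangle)$. Consequently, the section $Z(V',R\Xi)_y$ over a point $y\in Z'$ satisfies
\begin{equation}\label{eq:Section}
h_{Z(V',R\Xi)_y}(b)=\rho_{\langle b,\Xi\rangle}(y).
\end{equation}

\begin{lemma}\label{lem:Comparison}
For every integer $l\geq1$ we have $\|\rho_g\|_{L^l(Z')}\leq2\,\|\rho_\epsilon\|_{L^l(Z')}$.
\end{lemma}

\begin{proof}
Let $\xi$ be as above and independent of $g$. We first show that
\begin{equation}\label{eq:Multiplier}
\|\rho_{\xi g}\|_{L^l(Z')}\leq\|\xi\|_2\,\|\rho_g\|_{L^l(Z')}.
\end{equation}
Let $G$ be an independent standard Gaussian vector in $\R^l$ and let $D=n'+l$. By \eqref{eq:Section}, the sections of $Z(V',R\xi G)$ are the balls $\rho_{\xi g}(y)B_2^l$. Thus \eqref{eq:Vitale} gives
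$$
\kappa_l\int_{Z'}\rho_{\xi g}^l=\frac{2^D}{D!}\,\E|\det M|,
$$
where the columns $(V'^{\,j},R^j\xi^jG^j)$, $1\leq j\leq D$, of $M$ are independent copies of $(V',R\xi G)$. Condition on everything except the $G^j$. Then $\det M=\omega(\gamma_1,\dots,\gamma_l)$, where $\gamma_1,\dots,\gamma_l\in\R^D$ are the rows of the Gaussian matrix $(G^1,\dots,G^D)$ and $\omega$ is an alternating $l$-form. This form is decomposable, since it is obtained from the determinant by fixing $n'$ arguments and composing with a diagonal map. By rotational invariance, the conditional expectation of $|\det M|$ equals $\alpha_l|\omega|$, where $\alpha_l$ depends only on $l$. By Laplace's expansion,
$$
|\omega|^2=\sum_{\#J=l}\det\big((V'^{\,j})_{j\notin J}\big)^2\prod_{j\in J}(R^j\xi^j)^2.
$$
Taking the expectation $\E_\xi$ over $\xi^1,\dots,\xi^D$, we get $\E_\xi|\omega|\leq(\E_\xi|\omega|^2)^{1/2}=\|\xi\|_2^l\,|\omega_1|$, where $\omega_1$ is the form with all the $\xi^j$ equal to $1$. This proves \eqref{eq:Multiplier}.

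Next we compare support functions. Since $\E|s+t\epsilon|=\max\{|s|,|t|\}$, we have $\rho_\xi\leq\rho_\epsilon$ whenever $|\xi|\leq1$. Since $\xi g$ has the law of $\xi|g|$, Jensen's inequality gives, for every $\xi$,
\begin{equation}\label{eq:Jensen}
\rho_\xi\leq\sqrt{\pi/2}\ \rho_{\xi g}.
\end{equation}
Now take $\xi=\signum(g)\max\{|g|-1,0\}$. Then $|g-\xi|\leq1$ and
$$
\E\xi^2=4\,\Pro(g>1)-\sqrt{\frac2{\pi e}}=0.150\ldots<\frac1{2\pi}.
$$
Support functions are subadditive, so \eqref{eq:Section} with $\Xi=(g-\xi,\xi)$ gives $\rho_g\leq\rho_{g-\xi}+\rho_\xi\leq\rho_\epsilon+\rho_\xi$. Applying \eqref{eq:Jensen} and \eqref{eq:Multiplier} to an independent copy of $\xi$,
$$
\|\rho_g\|_{L^l(Z')}\leq\|\rho_\epsilon\|_{L^l(Z')}+\tfrac12\|\rho_g\|_{L^l(Z')}.
$$
The left-hand side is finite, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:Upper}
For every $1\leq i\leq m$ and every integer $l\geq1$,
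$$
\frac{\Vol(Z^{le_i})}{\Vol(Z)}\leq4^l\kappa_l\,\E|X_i|^l.
$$
\end{lemma}

\begin{proof}
Let $V'$ be the vector $V$ without its $i$-th coordinate and let $R=R_i$. Up to the order of the coordinates, $Z=Z(V',R\epsilon_i)$ and $Z^{le_i}=Z(V',R\Xi)$ with $\Xi=(\epsilon_i,G_i)$. By \eqref{eq:Section}, the section of the latter over $y\in Z'$ is contained in $[-\rho_\epsilon(y),\rho_\epsilon(y)]\times\rho_g(y)B_2^l$. H\"older's inequality and Lemma \ref{lem:Comparison}, with exponent $l+1$, give
$$
\Vol(Z^{le_i})\leq2\kappa_l\int_{Z'}\rho_\epsilon\rho_g^l\leq2^{l+1}\kappa_l\int_{Z'}\rho_\epsilon^{l+1}=2^l(l+1)\kappa_l\int_Z|x_i|^ldx.
$$
It remains to use $l+1\leq2^l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Moments}]
Split the last $d$ coordinates of $Z^k$ into blocks $E_1,\dots,E_r$, where $E_j$ consists of $l_j$ coordinates of a single factor $\R^{k_{i_j}}$. Proposition \ref{prop:DualLW}, applied to $Z^k$ with $E_0=\R^n$, reads
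$$
\frac{\Vol(Z^k)}{\Vol(Z)}\leq e^d\prod_{j=1}^r\frac{\Vol(Z^{l_je_{i_j}})}{\Vol(Z)}.
$$
Since $4e\sqrt{\pi/2}<14$, Lemmas \ref{lem:Lower} and \ref{lem:Upper} yield
$$
\prod_{i=1}^m\kappa_{k_i}\ \E\prod_{i=1}^m|X_i|^{k_i}\leq14^d\prod_{j=1}^r\kappa_{l_j}\E|X_{i_j}|^{l_j}.
$$
Taking the factors $\R^{k_i}$ themselves as blocks we obtain \eqref{eq:Negative}. Taking one-dimensional blocks we obtain \eqref{eq:Gaussian}, because $\kappa_1=2$ and $\kappa_l\geq(2/\sqrt l)^l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Psi2}]
Let $\eta_1,\dots,\eta_m$ be as in Theorem \ref{thm:Moments}, let $s_i=\|X_i\|_2$, and let $g_1,\dots,g_m$ be independent copies of $g$. We use the elementary bounds $(2l/e)^l\leq\E g^{2l}\leq l^l$. For non-negative integers $l_i$ with sum $l$, inequality \eqref{eq:Gaussian}, applied to the indices with $l_i>0$, gives
$$
\E\prod_{i=1}^mX_i^{2l_i}\leq(14\sqrt e)^{2l}\,\E\prod_{i=1}^m(s_ig_i)^{2l_i}.
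$$
Mixed moments with some odd exponent vanish by symmetry. Let $u=\sum_iu_i\eta_i$. Expanding the power and using $14\sqrt e<24$, we get
$$
\|\langle X,u\rangle\|_{2l}\leq24\,\Big\|\sum_{i=1}^mu_is_ig_i\Big\|_{2l}\leq24\sqrt l\,\|\langle X,u\rangle\|_2.
$$
With $l=\lceil q/2\rceil$ this shows that
\begin{equation}\label{eq:Span}
\|\langle X,u\rangle\|_q\leq24\sqrt q\,\|\langle X,u\rangle\|_2,\qquad u\in\textrm{span}\{\eta_1,\dots,\eta_m\},\quad q\geq2.
\end{equation}
The case $m=n$ is the first assertion.

For the second one, let $W$ be the reflection group. The covariance matrix $\Sigma$ of $X$ commutes with $W$. Replacing $Z$ by $\Sigma^{-1/2}Z$, we may assume that $\Sigma$ is the identity. We use some standard facts from \cite[Chapters 1 and 2]{H}. The unit simple roots of $W$ form a basis of $\R^n$. The Coxeter graph, which joins two of them when they are not orthogonal, is a forest. Its connected components span mutually orthogonal subspaces $F_j$, on each of which $W$ acts irreducibly.

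A tree is bipartite, so we can choose pairwise orthogonal simple roots $\eta_1,\dots,\eta_m$ with at least $\frac12\dim F_j$ of them in each $F_j$. For $w\in W$ let $P_w$ be the projection onto the span of $w\eta_1,\dots,w\eta_m$. Since $Z$ is symmetric with respect to each $(w\eta_i)^\perp$, inequality \eqref{eq:Span} holds on the range of $P_w$. The symmetric operator $A=\frac1{\#W}\sum_wP_w$ commutes with $W$ and preserves each $F_j$, so it is scalar on $F_j$. Taking traces, these scalars are at least $\frac12$. Given $u\in\R^n$, put $v=A^{-1}u$. Then
$$
\|\langle X,u\rangle\|_q\leq\frac1{\#W}\sum_{w\in W}\|\langle X,P_wv\rangle\|_q\leq\frac{24\sqrt q}{\#W}\sum_{w\in W}|P_wv|\leq24\sqrt q\,\langle Av,v\rangle^{1/2}.
$$
Finally, $\langle Av,v\rangle=\langle A^{-1}u,u\rangle\leq2|u|^2$ and $24\sqrt2<34$.
\end{proof}

We now show that some factor is needed in \eqref{eq:Negative}.

\begin{proposition}\label{prop:Counterexample}
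There is an isotropic zonotope $Z\subseteq\R^6$, symmetric with respect to $e_5^\perp$ and $e_6^\perp$, such that $\E X_5^2X_6^2>\E X_5^2\,\E X_6^2$ for $X$ uniformly distributed on $Z$.
\end{proposition}

\begin{proof}
Let $A\subseteq\R^4$ be the sum of the segments $[-v,v]$ with $v$ among
$$
e_1,\quad e_2,\quad e_3,\quad e_2-e_4,\quad e_3-e_4,\quad e_1-e_2-e_3,
$$
and let $w=e_1-e_4$, $w'=e_2-e_3$. The function $F(r,r')=2^{-4}\Vol(A+r[-w,w]+r'[-w',w'])$ is affine in each of $r,r'\geq0$. Skorupinski \cite{S} computed its values at $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, which are $14$, $30$, $26$, $56$. Hence
$$
F(r,r')=14+16r+12r'+14rr'.
$$
Define $Z=A+\conv\{\pm w,\pm e_5\}+\conv\{\pm w',\pm e_6\}$. The last two summands are parallelograms, so $Z$ is a zonotope, and it has the stated symmetries. For $|s|,|t|\leq 1$, its section at $x_5=s$, $x_6=t$ is $A+(1-|s|)[-w,w]+(1-|t|)[-w',w']$. Thus $(X_5,X_6)$ has density proportional to $F(1-|s|,1-|t|)$ on $[-1,1]^2$. The mean of $1-|s|$ on $[-1,1]$ is $\frac12$ for the weight $1$ and $\frac14$ for the weight $s^2$. Therefore
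$$
\E X_5^2X_6^2-\E X_5^2\,\E X_6^2=\frac{F(\frac12,\frac12)F(\frac14,\frac14)-F(\frac14,\frac12)F(\frac12,\frac14)}{9F(\frac12,\frac12)^2}=\frac1{189^2}>0.
$$
By symmetry, $e_5$ and $e_6$ are eigenvectors of the covariance matrix $\Sigma$. So the isotropic zonotope $\Sigma^{-1/2}Z$ has the same symmetries and the same strict inequality.
\end{proof}

\begin{rmk}
Theorem \ref{thm:Moments} has no analogue for unconditional convex bodies. For \eqref{eq:Gaussian}, take $B_1^n$. For \eqref{eq:Negative}, let $X$ have density proportional to $e^{-\phi}$ on $\R^m$, with $\phi(x)=\|x\|_1+\|x\|_\infty^2$, and let every $k_i$ equal $m$. The integral of $e^{-\phi}$ over the positive orthant lies between $\frac14e^{-\log^2m}$ and $1$. This gives $\E|X_i|^m\leq(C\sqrt m)^m$, while integrating over $[m,m+1]^m$ gives $\E\prod_i|X_i|^m\geq(cm)^{m^2}$. This density is the limit, as $N\to\infty$, of marginals of the unconditional bodies $\{(x,z)\in\R^m\times\R^N:|z|\leq1-\phi(x)/N\}$.
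\end{rmk}

\section{Perturbations of a general zonoid}

We turn to Theorem \ref{thm:Isomorphic}. In view of Lemma \ref{lem:BallBody}, it is enough to find a suitable log-concave density on $Z$.

\begin{proposition}\label{prop:Density}
Let $Z\subseteq\R^n$ be a zonotope with non-empty interior and let $0<\delta\leq1$. There exist an even convex function $\Phi\colon Z\to[0,2\delta n]$ with $\Phi(0)=0$ and a positive definite matrix $A$ with the following property. If $Y$ has density proportional to $e^{-\Phi}$ on $Z$, then for every $u\in\R^n$
$$
\E e^{\langle Y,u\rangle}\leq e^{\langle Au,u\rangle/2}\qquad\textrm{and}\qquad\E\langle Y,u\rangle^2\geq\frac{\delta^3}{100}\langle Au,u\rangle.
$$
\end{proposition}

The first estimate will come from the uniform convexity of $\Phi$. The difficulty is to obtain the second one in every direction, and for this we need two lemmas.

Write $Z=\sum_{j=1}^N[-v_j,v_j]$ with $v_j\neq0$, and let $\varphi(t)=\sqrt{1+t^2}-1$, so that $\varphi''(t)=(1+t^2)^{-3/2}$. Given positive weights $c=(c_1,\dots,c_N)$, define for $x\in\R^n$
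$$
t_j(x)=\frac{\langle x,v_j\rangle}{c_j},\qquad\Lambda(x)=\sum_{j=1}^Nc_j\varphi(t_j(x)),\qquad A=\sum_{j=1}^N\frac{v_j\otimes v_j}{c_j}.
$$
We have $h_Z-\sum_jc_j\leq\Lambda\leq h_Z$ and
\begin{equation}\label{eq:Hessian}
0<\nabla^2\Lambda=\sum_{j=1}^N\frac{\varphi''(t_j)}{c_j}\,v_j\otimes v_j\leq A.
\end{equation}
Hence $\nabla\Lambda$ is a diffeomorphism from $\R^n$ onto the interior of $Z$. Its inverse is $\nabla\Phi$, where $\Phi(y)=\sup_x(\langle x,y\rangle-\Lambda(x))$. The function $\Phi$ is even and convex, $\Phi(0)=0$, and $0\leq\Phi\leq\sum_jc_j$ on $Z$. Moreover,
$$
\Phi(\nabla\Lambda(x))=\sum_{j=1}^Nc_j\big(t_j\varphi'(t_j)-\varphi(t_j)\big)=\sum_{j=1}^Nc_j\Big(1-(1+t_j^2)^{-1/2}\Big).
$$

Let $Y$ have density proportional to $e^{-\Phi}$ on $Z$ and let $\zeta=\nabla\Phi(Y)$. The density of $\zeta$ is proportional to $e^{-\Phi(\nabla\Lambda)}\det\nabla^2\Lambda$. By the Cauchy--Binet formula it equals $\sum_Iq_I$, where $I$ runs over the sets such that $(v_i)_{i\in I}$ is a basis of $\R^n$ and
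\begin{equation}\label{eq:Joint}
q_I(x)=\frac1{\mathcal N}\det\big((v_i)_{i\in I}\big)^2\ \prod_{i\in I}\frac{(1+t_i^2)^{-3/2}}{c_i}\ \exp\Big(\sum_{j=1}^Nc_j(1+t_j^2)^{-1/2}\Big),
\end{equation}
with $\mathcal N$ a normalizing constant. We regard $q_I(x)$ as the joint density of a random set $I$ and of $\zeta$, and we put $\pi_j(c)=\Pro(j\in I)$. Note that $\sum_j\pi_j(c)=n$.

The weights are chosen through a fixed point condition, in the spirit of Lewis' change of density \cite{L}.

\begin{lemma}\label{lem:Weights}
There are positive weights with $\sum_jc_j=2\delta n$ and $\pi_j(c)\leq c_j/\delta$ for all $j$.
\end{lemma}

\begin{proof}
The map $c\mapsto\big(\delta\pi_j(c)+\delta n/N\big)_{j=1}^N$ sends the compact convex set $\{c:c_j\geq\delta n/N,\ \sum_jc_j=2\delta n\}$ into itself. It is continuous by dominated convergence in \eqref{eq:Joint}. Brouwer's theorem provides a fixed point, which has the required properties.
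\end{proof}

With these weights, no term in \eqref{eq:Hessian} is too small on average.

\begin{lemma}\label{lem:Spread}
Let $c$ be as in Lemma \ref{lem:Weights}. Then $\E\varphi''(t_j(\zeta))\geq\delta/5$ for every $j$.
\end{lemma}

\begin{proof}
Write $T=t_j(\zeta)$. We first prove that
\begin{equation}\label{eq:FirstMoment}
\E|T|\leq1+1/\delta.
\end{equation}
Let $w_i=\varphi''(t_i)/c_i$. Differentiating $\log\det\sum_iw_i\,v_i\otimes v_i$ with respect to $w_j$, directly and through the Cauchy--Binet formula, we find
$$
\Pro(j\in I\,|\,\zeta=x)=w_j\,\langle(\nabla^2\Lambda(x))^{-1}v_j,v_j\rangle.
$$
At $y=\nabla\Lambda(x)$, the right-hand side is the derivative along $v_j$ of the function $\chi(y)=\varphi'(\partial_{v_j}\Phi(y)/c_j)$. Thus $\pi_j(c)=\E\,\partial_{v_j}\chi(Y)$.

Consider a chord of the interior of $Z$ parallel to $v_j$, and a point $y_0$ on it with $y_0+rB_2^n\subseteq Z$, $r>0$. By convexity,
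$$
\langle\nabla\Phi(y),y-y_0\rangle\geq r|\nabla\Phi(y)|-2\delta n.
$$
The right-hand side tends to infinity as $y$ approaches the boundary of $Z$. So $\chi$ is negative near the initial end of the chord and positive near the final one. Consequently, when we integrate $(\partial_{v_j}\chi)e^{-\Phi}$ by parts along the chord, the boundary term is non-negative. Integrating over all the chords,
$$
\pi_j(c)\geq\E\,\chi(Y)\,\partial_{v_j}\Phi(Y)=c_j\,\E\,T\varphi'(T)\geq c_j(\E|T|-1),
$$
and \eqref{eq:FirstMoment} follows from Lemma \ref{lem:Weights}.

Next we use a Gaussian mixture representation (see \cite{ENT} for this technique). For $a>0$,
$$
(1+t^2)^{-a}=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}e^{-s}e^{-st^2}ds.
$$
Expanding the exponential in \eqref{eq:Joint} as a power series, we see that each $q_I$ is a positive combination of functions $\exp(-\sum_is_it_i(x)^2)$ with $s_i\geq0$, and $s_i>0$ for $i\in I$. Hence the law of $\zeta$ is a mixture of centered Gaussian laws, and $T$ has an even density which is non-increasing on $(0,\infty)$. So $T$ is distributed as $\tau U$, with $U$ uniform on $[-1,1]$ and $\tau>0$ independent of $U$. Since $\E\tau=2\,\E|T|$, Jensen's inequality and \eqref{eq:FirstMoment} give
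\[
\E\varphi''(T)=\E\frac{\varphi'(\tau)}{\tau}=\E\frac1{\sqrt{1+\tau^2}}\geq\frac1{1+\E\tau}\geq\frac1{3+2/\delta}\geq\frac\delta5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Density}]
Take the weights of Lemma \ref{lem:Weights}, so that $0\leq\Phi\leq2\delta n$. By \eqref{eq:Hessian}, the function $\Psi(y)=\Phi(y)-\frac12\langle A^{-1}y,y\rangle$ is convex in the interior of $Z$. By Pr\'ekopa's theorem, the even function
$$
u\mapsto e^{-\langle Au,u\rangle/2}\int_Ze^{\langle y,u\rangle-\Phi(y)}dy=\int_Ze^{-\Psi(y)-\frac12\langle A^{-1}(y-Au),\,y-Au\rangle}dy
$$
is log-concave. It therefore attains its maximum at $u=0$, which is the first estimate.

For the second one we apply the Cram\'er--Rao argument to the pair $(I,\zeta)$. Fix $u\neq0$ and let $S_I=-\partial_u\log q_I$. The functions $S_I$ and $\partial_u\Lambda$ are bounded and have bounded derivatives, so we may integrate by parts against $q_I$. Since $\langle Y,u\rangle=\partial_u\Lambda(\zeta)$, Lemma \ref{lem:Spread} gives
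$$
\E\,S_I(\zeta)\langle Y,u\rangle=\E\,\partial_u^2\Lambda(\zeta)=\sum_{j=1}^N\frac{\langle u,v_j\rangle^2}{c_j}\,\E\varphi''(t_j(\zeta))\geq\frac\delta5\langle Au,u\rangle.
$$
The second derivatives of $\frac32\log(1+t^2)$ and of $-(1+t^2)^{-1/2}$ are at most $3$ and $1$, respectively. By \eqref{eq:Joint} and Lemma \ref{lem:Weights},
$$
\E\,S_I(\zeta)^2=\E\,\partial_uS_I(\zeta)\leq\sum_{j=1}^N\big(3\pi_j(c)+c_j\big)\frac{\langle u,v_j\rangle^2}{c_j^2}\leq\frac4\delta\langle Au,u\rangle.
$$
The Cauchy--Schwarz inequality now yields $\E\langle Y,u\rangle^2\geq\frac{\delta^2}{25}\cdot\frac\delta4\,\langle Au,u\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Isomorphic}]
Let $\delta=\eps/3$, choose a zonotope $Z_1$ with $e^{-\delta}Z\subseteq Z_1\subseteq Z$, and apply Proposition \ref{prop:Density} to $Z_1$. Let $u\neq0$ and $q\geq2$. We use the inequality $|t|^q\leq\left(\frac q{e\lambda}\right)^q(e^{\lambda t}+e^{-\lambda t})$ with $\lambda^2=q/\langle Au,u\rangle$, and obtain
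$$
\|\langle Y,u\rangle\|_q\leq\frac{2^{1/q}}{\sqrt e}\sqrt{q\langle Au,u\rangle}\leq10\,\delta^{-3/2}\sqrt q\,\|\langle Y,u\rangle\|_2.
$$
Lemma \ref{lem:BallBody}, with $f=e^{-\Phi}$ on $Z_1$ and $a=2\delta$, provides a convex body $K$ with $(1-\eps)Z\subseteq e^{-3\delta}Z\subseteq K\subseteq Z$. It is a $\psi_2$-body with constant $10e\,\delta^{-3/2}\leq150\,\eps^{-3/2}$.
\end{proof}

\begin{rmk}
The method of Section 3 gives some information on an arbitrary zonoid $Z=Z(V)$. Taking $V'=V$ and $R=\langle V,u\rangle$, we have $\rho_\epsilon(y)=\max\{\langle z,u\rangle:y\pm z\in Z\}$. The set $\{\rho_\epsilon\geq t\}$ contains the Minkowski average of the two caps $Z\cap\{\pm\langle\cdot,u\rangle\geq t\}$. So the Brunn--Minkowski inequality gives $\Pro(|\langle X,u\rangle|\geq t)\leq2\,\Pro(\rho_\epsilon(X)\geq t)$. Proposition \ref{prop:DualLW}, applied to $Z(V,RG)$ with one-dimensional blocks, together with \eqref{eq:Jensen} and Lemma \ref{lem:Comparison}, then yields
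$$
\|\langle X,u\rangle\|_l\leq14\sqrt l\ \E\rho_\epsilon(X),\qquad l=1,2,\dots
$$
This does not settle the general case, because $\E\rho_\epsilon(X)$ may be much larger than $\|\langle X,u\rangle\|_2$: for $[-1,1]^n$ it equals $\frac12\sum_i|u_i|$. We conjecture that every zonoid is a $\psi_2$-body with an absolute constant.
\end{rmk}

\end{document}
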